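\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\B}{\mathcal B}
\newcommand{\N}{\mathcal N}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Lc}{\mathcal L}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{An Algebraic Lower Bound for the Output Error of Balanced Truncation of a Nonlinear Cable-Mass System with Kelvin-Voigt Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batten, Shoori, Singler, and Weerasinghe reduced a cable-mass system with a cubic boundary spring by projecting it onto the balanced modes of its linearization. We study how fast this method can converge for the PDE with positive Kelvin-Voigt damping. We first prove that the Hankel singular values, and the error of the linear reduced order model (ROM), decay exponentially in the order $r$. We then prove that the nonlinear ROM loses this rate for every nonzero bounded input, however small or smooth. There is a number $N$, depending only on the model parameters, such that the maximum error in the position-velocity output on $0\le t\le r^N$ exceeds $r^{-N}$ for infinitely many $r$. In particular, no positive power of the sum of the discarded Hankel singular values bounds the error uniformly in time. For inputs that are small in $L^1\cap L^2$, and for parameters off one hypersurface, we also prove an upper bound of order $r^{-1/6}$.
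\end{abstract}

\section{Introduction}

Balanced truncation \cite{Moore} is a standard tool for model order reduction, largely because of its error bound: for a stable linear system, the transfer function error is at most twice the sum of the discarded Hankel singular values. The bound extends to infinite dimensional systems \cite{GCP,GO}. It is natural to ask how much of this accuracy remains when the same modes are used to reduce a nonlinear system.

Ilak et al.\ \cite{Ilak} tested this approach on a Ginzburg-Landau equation. Batten, Shoori, Singler, and Weerasinghe \cite{BSSW} tested it on a damped cable that is forced at one end and attached to a cubic spring at the other. They found the reduced order model (ROM) to be accurate for many parameter sets, and they proposed developing an error theory for small inputs.

Our main objective is to prove a limit on any such theory. We consider the PDE of \cite{BSSW} with any positive Kelvin-Voigt parameter and any nonzero bounded input. The linear ROM converges exponentially in the order $r$. In contrast, Theorem \ref{thm:main} shows that the maximum output error of the nonlinear ROM on $[0,r^N]$ exceeds $r^{-N}$ for infinitely many $r$, where $N$ is independent of the input. Theorem \ref{thm:upper} gives an algebraic upper bound for inputs that are small in $L^1\cap L^2$, provided $\alpha\gamma\ne\beta^2$ in the notation below. The lower bound therefore also applies where the ROMs converge, and in that setting it identifies the type of the convergence rate.

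Error bounds for nonlinear balancing have been obtained by including the nonlinearity in the Gramians; see, e.g., \cite{Besselink} for Lur'e systems and \cite{Redmann} for quadratic bilinear systems. It is also known that a direction omitted from the Gramians, such as an initial condition, may be poorly approximated \cite{HRA}. Lower bounds for the linear error in terms of the Hankel singular values are given in \cite{OR}. We are not aware of an earlier lower bound that separates the nonlinear output error from the Hankel singular values for every fixed nonzero input. The difficulty is that the cable smooths the input before it reaches the spring. It is therefore not enough to show that the ROM responds incorrectly to a rapidly varying spring force. We must find the error at bounded frequencies.

We describe the model in Section \ref{sec:model}. In Section \ref{sec:linear}, we prove that each dyadic interval contains a bounded number of Hankel singular values. For comparison, the general theory of analytic systems gives only the upper bound $Ce^{-c\sqrt r}$ \cite{Opmeer}. In Section \ref{sec:BT}, we use this separation to bound the balanced coordinates of the spring force by the low frequency errors of consecutive ROMs. We prove the nonlinear results in Section \ref{sec:nonlinear}.

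\section{The Model}\label{sec:model}

The cable-mass system of \cite{BSSW} is
\begin{equation}\label{eq:pde}
\begin{aligned}
w_{tt}+\alpha w_t&=\gamma w_{txx}+\beta^2w_{xx},\qquad 0<x<l,\\
m_0\ddot w_0+\alpha_0\dot w_0+k_0w_0&=(\gamma w_{tx}+\beta^2w_x)(t,0)+u(t),\\
m_l\ddot w_l+\alpha_l\dot w_l+k_lw_l&=-(\gamma w_{tx}+\beta^2w_x)(t,l)-k_3w_l^3,
\end{aligned}
\end{equation}
with $w(t,0)=w_0(t)$, $w(t,l)=w_l(t)$, zero initial data, and output $y=(y_1,y_2)=(w_l,\dot w_l)$. Throughout, $\alpha,\alpha_0,\alpha_l\ge0$ and all other parameters, \emph{including $\gamma$}, are positive. This covers Examples 1, 3, and 5 of \cite{BSSW}. We set $a=\beta^2/\gamma$.

We write $\|\cdot\|_p$ for the $L^p(0,\infty)$ norm and $\hat f$ for the Laplace transform. Positive constants $C,c$ may change from line to line. They depend only on the parameters unless stated otherwise.

The energy $E$ of \cite[Section 2.1]{BSSW} dominates $m_0\dot w_0^2/2+k_3w_l^4/4$, and mild solutions satisfy $E(t)\le\int_0^tu\dot w_0$. Therefore solutions are global, and for bounded $u$ we have $E(t)\le C\|u\|_\infty^2t^2$ and
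\begin{equation}\label{eq:growth}
|y_1(t)|\le C\|u\|_\infty^{1/2}\,t^{1/2}.
\end{equation}

\subsection{Transfer Functions}

Let $g$ and $h$ be the responses of $w_l$ in the linear system to a unit impulse of force on the left and right mass, respectively. With $\mathbf g=(g,g')$ and $\mathbf h=(h,h')$, variation of constants gives
\begin{equation}\label{eq:fom}
y=\mathbf g*u-k_3\,\mathbf h*y_1^3 .
\end{equation}
Put $K_j=m_js^2+\alpha_js+k_j$ for $j\in\{0,l\}$, $\mu^2=(s^2+\alpha s)/(\gamma(s+a))$, and $Z=\gamma(s+a)\mu$. Solving $W''=\mu^2W$ with the transformed boundary conditions gives
\[
G:=\hat g=\frac1D,\qquad H:=\hat h=\frac{\cosh\mu l+(K_0/Z)\sinh\mu l}{D},
\]
where
\[
D=(K_0+K_l)\cosh\mu l+\Big(\frac{K_0K_l}{Z}+Z\Big)\sinh\mu l .
\]
These expressions are even in $\mu$, and $D$ is analytic for $s\ne-a$.

\begin{lemma}\label{lem:gh}
The functions $G,H$ are analytic on a region $\re s\ge-c(1+|\im s|)$, and $|H|\le C(1+|s|)^{-2}$ there. Also, $g(0)=h(0)=0$,
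\begin{equation}\label{eq:gevrey}
|g^{(n)}(t)|\le C^{n+1}(n!)^2e^{-ct}\qquad(n\ge0),
\end{equation}
and $h$ belongs to $W^{1,2}(0,\infty)$ but not to $W^{2,2}(0,\infty)$.
\end{lemma}

\begin{proof}
A zero $s$ of $D$ gives a nonzero solution $e^{st}W(x)$ of the unforced linear system. Testing with $\overline W$ gives $c_2s^2+c_1s+c_0=0$, where $c_0,c_2>0$ and $c_1\ge\gamma\int|W'|^2$. If $\re s\ge0$, then $s$ is imaginary and nonzero and $W$ is constant. This forces $s^2+\alpha s=0$, which is impossible.

As $s\to\infty$ in $|\arg s|\le3\pi/4$, we have $\mu=\sqrt{s/\gamma}\,(1+O(1/s))$. Up to exponentially small relative errors, $D=e^{\mu l}(K_0+Z)(K_l+Z)/(2Z)$ and $H=1/(K_l+Z)$. Hence
\[
|G|\le Ce^{-c\sqrt{|s|}},\qquad H=m_l^{-1}s^{-2}-\sqrt\gamma\,m_l^{-2}s^{-5/2}+O(|s|^{-3}).
\]
Laplace inversion on $\re s=-c$ gives the claims about $g$. The Paley-Wiener theorem gives $h\in W^{1,2}$ and $h(0)=0$. If $h\in W^{2,2}$, then $s^2H-h'(0)$ would be square integrable on the imaginary axis, contrary to the expansion.
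\end{proof}

\subsection{The Reduced Order Model}

We use output normal coordinates, as in \cite{GCP}. Let $X=W^{1,2}(0,\infty)$, with norm $\|f\|^2=\|f\|_2^2+\|f'\|_2^2$. Identify an output $(f,f')$ with $f\in X$. The Hankel operator of the linear system is then
\[
\Gamma:L^2(0,\infty)\to X,\qquad(\Gamma v)(t)=\int_0^\infty g(t+\tau)v(\tau)\,d\tau .
\]
Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values. Fix real orthonormal Schmidt vectors, so that $\Gamma v_j=\sigma_jf_j$ and $\Gamma^*f_j=\sigma_jv_j$. If a singular value is repeated, any choice is allowed, and we include the orders $r$ that split it. Let $P_r$ be the orthogonal projection onto $X_r=\operatorname{span}\{f_1,\dots,f_r\}$. Define $A_rf=P_rf'$ on $X_r$, and $\Cc f=(f(0),f'(0))$. The nonlinear ROM is
\begin{equation}\label{eq:rom}
\dot\xi=A_r\xi+u\,P_rg-k_3\,y_{r,1}^3\,P_rh,\qquad y_r=\Cc\xi,\qquad\xi|_{t=0}=0\in X_r .
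\end{equation}

This is the Petrov-Galerkin model of \cite[Section 5]{BSSW}, applied directly to the PDE. To see this, let $\Psi$ map an initial state of the unforced linear system to $w_l\in X$. It intertwines the generator with differentiation, and it maps the two force directions to $g$ and $h$. It also maps the $j$th balanced trial mode to $\sigma_j^{1/2}f_j$, and the $j$th test mode is $\sigma_j^{-1/2}\Psi^*f_j$. Thus the two models differ by a diagonal change of variables. This identification uses the exponential stability assumed for balancing in \cite{BSSW}; our proofs use only \eqref{eq:rom}.

Set $(U_rf)(t)=\Cc e^{tA_r}P_rf$, $\mathbf g_r=U_rg$, and $\mathbf h_r=U_rh$. Then
\begin{equation}\label{eq:romconv}
y_r=\mathbf g_r*u-k_3\,\mathbf h_r*y_{r,1}^3 .
\end{equation}
We write $\mathbf H$ and $\mathbf H_r$ for the Laplace transforms of $\mathbf h$ and $\mathbf h_r$.

\section{The Linear Problem}\label{sec:linear}

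We prove that the Hankel singular values cannot form large clusters. The poles of $G$ accumulate at infinity and, if $\alpha\ne a$, also at $-a$. We treat the two families separately and then combine them.

\subsection{Hankel Forms}

For a bounded bilinear form $\B$ on a Hilbert space, let $\N(\tau;\B)$ be the number of singular values exceeding $\tau$. Equivalently, it is the least codimension of a closed subspace on which $\|\B(\phi,\cdot)\|\le\tau\|\phi\|$. Call two such counting functions \emph{equivalent} if $\N_1(C\tau)\le\N_2(\tau)+C$ and $\N_2(C\tau)\le\N_1(\tau)+C$ for all $\tau>0$. Call $\N$ \emph{regular} if $\N(\tau/2)\le\N(\tau)+C$ for all $\tau>0$. Equivalence preserves regularity.

Let $H^2,H^\infty$ be the Hardy spaces of the left half-plane $\mathbb C_-$. For $F\in L^\infty(i\mathbb R)$ define
\[
\B_F(\phi,\psi)=\frac1{2\pi i}\int_{i\mathbb R}F\phi\psi\,ds\quad(\phi,\psi\in H^2),\qquad\N_F(\tau)=\N(\tau;\B_F).
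\]
We have $\|\B_F\|\le\sup|F|$, and $\B_F=0$ if $F\in H^\infty$. If $Y$ is rational, bounded on $i\mathbb R$, and has $d$ poles in $\mathbb C_-$, then restricting to those $\phi$ that vanish at the poles gives
\begin{equation}\label{eq:mult}
\N_{YF}\big(\tau\sup\nolimits_{i\mathbb R}|Y|\big)\le\N_F(\tau)+d .
\end{equation}
The form $\B_{(1-s)G}$ represents the Hankel operator with kernel $g-g'$. Since $\|f\|^2\le\|f-f'\|_2^2\le2\|f\|^2$, the counting function of $\Gamma$ is equivalent to $\N_{(1-s)G}$.

We also use the variable $z=\pm(s+a)/(s-a)$, which maps $\mathbb C_-$ onto the unit disk $\mathbb D$.

\begin{lemma}\label{lem:factor}
For a suitable choice of sign in $z$,
\[
(1-s)G=Y_0F/L_0,\qquad L_0=\prod_j(1-z_j/z),
\]
where $Y_0$ is rational with no zeros or poles on $|z|=1$. If $\alpha=a$, then $L_0=1$. Otherwise $0<z_j<1/4$ and $z_j\asymp j^{-2}$.

The function $F$ is meromorphic in $\mathbb C_-$, and $F(-a)\ne0$. Its poles are simple and equal $\lambda_j=\Lambda(j)<-a$, $j\ge j_0$. If $\Theta$ is their Blaschke product, then $\Theta F\in H^\infty$ and
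\begin{equation}\label{eq:sum}
\B_F(\phi,\psi)=\sum_{j\ge j_0}(-1)^j\varrho(j)\phi(\lambda_j)\psi(\lambda_j).
\end{equation}
Here $\Lambda,\varrho$ are meromorphic at infinity, $|\varrho(x)|\asymp|x|^{-2}$, and $\Lambda(x)=-\kappa x^2+O(1)$ with $\kappa=\gamma\pi^2/l^2$.
\end{lemma}

We prove this lemma in the Appendix. From now on, $F$ denotes this function.

\subsection{The Poles Tending to Infinity}

The signs in \eqref{eq:sum} alternate because the input and output are at opposite ends of the cable. We exploit this with a displacement rank argument, in the spirit of \cite{BT}.

\begin{lemma}\label{lem:high}
\textup{(a)} $\N_F$ is regular, and $\N_F(\tau)\ge c\log(1/\tau)-C$.

\textup{(b)} There is a constant $C_0$ with the following property. If $m\ge1$, $\tau\le e^{-C_0m}$, and $Y\in H^\infty$ satisfies $|Y|\ge|z|^{2m}/4$ for $1/2\le|z|<1$, then $\N_F(C_0\tau)\le\N_{YF}(\tau)+C_0$.
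\end{lemma}

\begin{proof}
\textbf{Step 1:} We first change the half-plane. Fix a large $M\ge3a$, let $\Pi=\{\re s<-M\}$, and choose $j_1\ge j_0$ with $\lambda_j<-M-1$ for $j\ge j_1$. Let $\B$ be the sum \eqref{eq:sum} over $j\ge j_1$, regarded as a form on $H^2(\Pi)$. Let $\B^Y(\phi,\psi)=\B(Y\phi,\psi)$.

Consider a finite sum $\phi\mapsto\sum_{j\ge j_1}c_j\phi(\lambda_j)$. Its norms on $H^2$ and $H^2(\Pi)$ are the $L^2$ norms of $Q=\sum c_j/(s-\lambda_j)$ on the respective boundary lines. The first is at most the second. Conversely, the Blaschke product $\Theta_1$ of $\{\lambda_j\}_{j\ge j_1}$ satisfies $\Theta_1Q\in H^2$ and
\[
|\Theta_1|\ge\prod_{j\ge j_1}\frac{|\lambda_j|-M}{|\lambda_j|+M}>0\quad\text{on }\partial\Pi .
\]
Thus the two norms are comparable. Changing the space in one argument at a time shows that the counting functions of $\B$ and $\B^Y$ are equivalent to $\N_F$ and $\N_{YF}$, with constants independent of $Y$.

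\textbf{Step 2:} Next, we prove regularity. For large $M$, a branch of $\Lambda^{-1}$ maps $\Pi$ into the sector $|\arg x|<\pi/4$, far from the origin. In that part of the sector, $\re(\Lambda'(x)\zeta)<0$ and $|x+\zeta|\ge|x|$ whenever $|\arg\zeta|<\pi/8$. Therefore $s\mapsto\Lambda(\Lambda^{-1}(s)+\zeta)$ maps $\Pi$ into itself and does not decrease the distance to $\partial\Pi$. Composition with such a map is a contraction on $H^2(\Pi)$ \cite{EJ}. It follows that
\[
(T_\zeta\phi)(\Lambda(x))=\frac{\sqrt{\varrho(x+\zeta)}}{\sqrt{\varrho(x)}}\,\phi(\Lambda(x+\zeta))
\]
is a uniformly bounded analytic semigroup in $|\arg\zeta|<\pi/8$. For $T=T_1$, Cauchy's estimate gives $\|T^n(I-T)\|\le C/n$. In particular, $-1$ is not in the spectrum of $T$.

Shifting the summation index shows that $\B(\phi,\psi)+\B(T\phi,T\psi)$ has rank one. Twice this form equals
\[
\B((I+T)\phi,(I+T)\psi)+\B((I-T)\phi,(I-T)\psi).
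\]
Hence, with $T_*=T^n(I-T)(I+T)^{-1}$, the forms $\B$ and $(-1)^{n+1}\B(T_*\cdot,T_*\cdot)$ differ by rank at most $n+1$. Fix $n$ with $\|T_*\|\le1/2$. Then $\N(\tau/4;\B)\le\N(\tau;\B)+n+1$.

\textbf{Step 3:} The functions $\phi_j=\Theta/((s-\lambda_j)\Theta'(\lambda_j))$ equal one at $\lambda_j$ and vanish at the other poles. Since $|\lambda_i-\lambda_j|\ge c(i-j)^2$, we have the usual biorthogonal estimate (cf.\ \cite{FR})
\[
\|\phi_j\|_{H^2}=|2\lambda_j|^{1/2}\prod_{i\ne j}\Big|\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}\Big|\le Cj\prod_{n\ge1}\Big(1+\frac{Cj^2}{n^2}\Big)^2\le e^{Cj}.
\]
Therefore $\|\phi\|\le e^{Cn}\|\B(\phi,\cdot)\|$ on the span of $\phi_{j_1},\dots,\phi_n$. This completes (a).

\textbf{Step 4:} For (b), set $\Xi=\exp\big(-36a\,e^{s/m}/(1-e^{s/m})\big)$ and $x=-\re s>0$. Then
\[
|\Xi|=e^{18a}\exp\Big(-18a\,\frac{1-e^{-2x/m}}{|1-e^{s/m}|^2}\Big)\le e^{18a},
\]
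and the Schwarz lemma gives $|1-\Xi|\le Ce^{-x/m}$. If $x\le m$, the formula gives $|\Xi|\le e^{18a}\exp(-9amx/|s|^2)$. If $x\ge m$, then $mx/|s|^2\le1$. On $\Pi$ we have $|z|\ge1/2$ and $|z|^{-2m}\le\exp(9amx/|s|^2)$. Thus $|\Xi/Y|\le C$ on $\Pi$.

Define $K\phi=\sum_{j\ge j_1}(1-\Xi(\lambda_j))\phi(\lambda_j)\phi_j$. Then
\[
\B((I-K)\phi,\psi)=\B^Y(\phi,(\Xi/Y)\psi).
\]
Testing against $\phi_j$ gives $|\phi(\lambda_j)|\le e^{C(j+m)}\|\B^Y(\phi,\cdot)\|$, and so
\[
\|K\phi\|\le\sum_je^{C(j+m)-cj^2/m}\,\|\B^Y(\phi,\cdot)\|\le e^{C'm}\|\B^Y(\phi,\cdot)\|.
\]
Let $V$ be a closed subspace of codimension $\N(\tau;\B^Y)$ on which $\|\B^Y(\phi,\cdot)\|\le\tau\|\phi\|$. If $\tau e^{C'm}\le1/2$, then $\|KP_V\|\le1/2$. Hence $(I-KP_V)V$ is closed and has the same codimension, and $\|\B(\phi,\cdot)\|\le C\tau\|\phi\|$ on it. Together with Step 1, this proves (b).
\end{proof}

\subsection{The Poles Tending to $-a$}

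Here we use Pad\'e approximation of a totally positive series. The coefficient bound for the denominators goes back to Arms and Edrei \cite{AE}.

\begin{lemma}\label{lem:pade}
Let $z_1,z_2,\ldots>0$ have a sufficiently small sum $\epsilon$. Set $L=\prod(1-z_j/z)$ and $\Lc(f)=\frac1{2\pi i}\oint_{|z|=1}fL^{-1}dz$. There are monic polynomials $p_m$ of degree $m$ with $\Lc(p_ip_m)=0$ for $i\ne m$, and with the following properties, where $\delta_m=\Lc(p_m^2)$.
\begin{enumerate}
\item[\textup{(a)}] $\delta_0=\epsilon$, $|\delta_{m+1}|\le2\epsilon^2|\delta_m|$, and $|\delta_m|\ge(z_1\cdots z_{m+1})^{m+1}$.
\item[\textup{(b)}] The operator $z^m\mapsto p_m$ on $H^2(\mathbb D)$ is within $e^\epsilon-1$ of the identity.
\item[\textup{(c)}] There is a matrix $J$ with $\|J\|\le4\epsilon$ such that $\Lc(\chi p_ip_j)=\sqrt{\delta_i}\sqrt{\delta_j}\,\chi(J)_{ij}$ for all $\chi\in H^\infty(\mathbb D)$.
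\item[\textup{(d)}] There are polynomials $q_m$ such that, for $|z|\ge1/2$, both $|p_m/z^m|$ and $|q_m/z^m|$ lie in $[1/2,2]$, and $|p_m/L-q_m|\le4|\delta_m||z|^{-m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathsf h_n,\mathsf e_n,\mathsf s_\lambda$ be the complete, elementary, and Schur symmetric functions of the $z_j$. We use the Jacobi-Trudi identity $\mathsf s_\lambda=\det[\mathsf h_{\lambda_i-i+j}]$ and the Pieri rules \cite[Chapter I]{Mac}. Since $\Lc(z^n)=\mathsf h_{n+1}$, the moment determinant of order $m$ is $\pm\mathsf s_{(m^m)}\ne0$. The determinant formula for orthogonal polynomials gives
\[
p_m=\sum_{n=0}^m(-1)^n\pi_{m,n}z^{m-n},\quad\pi_{m,n}=\frac{\mathsf s_{(m^m)+(1^n)}}{\mathsf s_{(m^m)}},\quad|\Lc(z^{m+n}p_m)|=\frac{\mathsf s_{((m+1)^{m+1})+(n)}}{\mathsf s_{(m^m)}}.
\]
The Pieri rules and the positivity of Schur functions give
\[
0\le\pi_{m,n}\le\mathsf e_n\le\epsilon^n/n!,\qquad|\Lc(z^{m+n}p_m)|\le\mathsf h_n|\delta_m|\le\epsilon^n|\delta_m| .
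\]
The first estimate proves (b). Keeping one monomial of $\mathsf s_{((m+1)^{m+1})}$, and using $\mathsf s_{(m^m)}\le1$, gives the lower bound in (a).

Comparing coefficients in the recurrence $zp_m=p_{m+1}+a_mp_m+(\delta_m/\delta_{m-1})p_{m-1}$ gives
\[
a_m=\pi_{m+1,1}-\pi_{m,1},\qquad\delta_m/\delta_{m-1}=\pi_{m,2}-\pi_{m+1,2}+a_m\pi_{m,1}.
\]
Thus $|a_m|\le\epsilon$ and $|\delta_m/\delta_{m-1}|\le2\epsilon^2$. This proves (a). It also proves (c), with $J$ the tridiagonal matrix of multiplication by $z$ in the basis $p_m/\sqrt{\delta_m}$.

Finally, let $q_m$ be the polynomial part of $p_m/L$. The remainder is $\sum_{n\ge0}\Lc(z^{m+n}p_m)z^{-m-n-1}$, which gives the last bound in (d). Consequently $p_m/z^m$, $L$, and $q_m/z^m$ are all $1+O(\epsilon)$ for $|z|\ge1/2$, uniformly in $m$.
\end{proof}

\subsection{Separation of the Hankel Singular Values}

We now show that the two families contribute additively to the counting function. A related principle for singular values with power decay is proved in \cite{PY}.

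\begin{theorem}\label{thm:hsv}
If $\gamma>0$, there is an integer $k\ge1$ such that
\[
\sigma_{n+k}\le\sigma_n/2\quad\text{and}\quad e^{-Cn}\le\sigma_n\le Ce^{-cn}\qquad\text{for all }n\ge1 .
\]
\end{theorem}

\begin{proof}
It suffices to prove that $\N_{(1-s)G}$ is regular and at least $c\log(1/\tau)-C$. If $\alpha=a$, this follows from \eqref{eq:mult} and Lemma \ref{lem:high}(a).

Otherwise, delete finitely many factors of $L_0$ to obtain a product $L$ as in Lemma \ref{lem:pade}. By \eqref{eq:mult}, $\N_{(1-s)G}$ is equivalent to $\N_{F/L}$. The constants in the rest of the proof are independent of $\epsilon$, which we take small.

The function $m(\tau)=\#\{i:|\delta_i|>\tau\}$ is regular. Let $\tau<\epsilon$ and $m=m(\tau)$, so that $|\delta_m|\le\tau<\epsilon^m$. On $|z|=1$ we have $F/L=Fq_m/p_m+O(\tau)$. Therefore \eqref{eq:mult} gives
\begin{equation}\label{eq:Nupper}
\N_{F/L}(C\tau)\le m(\tau)+\N_F(\tau).
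\end{equation}

For the reverse inequality, let $\iota f=\sqrt{2a}\,f(z)/(s-a)$. This is a unitary map from $H^2(\mathbb D)$ to $H^2$, and
\begin{equation}\label{eq:iota}
\B_{\chi/L}(\iota f,\iota\tilde f)=\pm\Lc(\chi f\tilde f)\qquad(\chi\in H^\infty).
\end{equation}
Pull back $\B_{F/L}$ by the map $(f,\phi)\mapsto\Theta\,\iota f+p_m\phi$, where $f$ is a polynomial of degree less than $m$ and $\phi\in H^2$. This map has norm at most $3$. The off-diagonal blocks have norm $O(\tau)$, because $\Theta Fp_m/L=\Theta Fq_m+O(\tau)$ and $\Theta Fq_m\in H^\infty$. The second diagonal block is $\B_{p_mq_mF}+O(\tau)$. Lemma \ref{lem:high}(b) applies to $\B_{p_mq_mF}$ at the level $C\tau$, since $C\epsilon^m\le e^{-C_0m}$.

The first diagonal block is $\pm\Lc(\chi f\tilde f)$ with $\chi=\Theta^2F\in H^\infty$, and $\chi$ has a nonzero value $\chi_0$ at $z=0$. For small $\epsilon$ we have $\|\chi(J)-\chi_0I\|\le|\chi_0|/2$. By Lemma \ref{lem:pade}(b,c), the restriction of this block to degrees less than $m'\le m$ has smallest singular value at least $c|\delta_{m'-1}|$. Combining the blocks gives
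\[
\N_{F/L}(\tau)\ge m(C\tau)+\N_F(C\tau)-C .
\]
With \eqref{eq:Nupper}, this shows that $\N_{F/L}$ is equivalent to $m+\N_F$. Lemma \ref{lem:high}(a) completes the proof.
\end{proof}

\section{Balanced Truncation Model Reduction}\label{sec:BT}

\subsection{The Balanced Modes}

Set $A_{ij}=(f_j',f_i)_X$ and $b_i=\sigma_iv_i(0)$. Differentiating the Schmidt equations gives $\tilde A_{ij}:=(v_i',v_j)_{L^2}=\sigma_jA_{ij}/\sigma_i$. Integration by parts then gives the Lyapunov equations
\begin{equation}\label{eq:lyap}
A_{ij}+A_{ji}=-\Cc f_i\cdot\Cc f_j,\qquad\sigma_j^2A_{ij}+\sigma_i^2A_{ji}=-b_ib_j .
\end{equation}
The closed span of the $f_j$ is the closure of the range of $\Gamma$. It is invariant under the contractions $S(t)f=f(\cdot+t)$, and it contains $g$ and every $f_j'$.

\begin{lemma}\label{lem:modes}
\textup{(a)} $\|f_j'\|+\|v_j'\|_2\le Cj^3$ and $\|f_j\|_1\le C\sqrt j$.

\textup{(b)} $\|U_rf\|_2\le\|P_rf\|$ for all $f\in X$.

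\textup{(c)} $\|\mathbf g_r-\mathbf g\|_2\le Ce^{-cr}$. Also, $\|U_rf-(f,f')\|_2\le Ce^{-cr}\|v\|_2$ for $f=\Gamma v$.
\end{lemma}

\begin{proof}
By \eqref{eq:gevrey} and Theorem \ref{thm:hsv},
\[
|f_j^{(n)}(t)|+|v_j^{(n)}(t)|\le e^{Cj}C^{n+1}(n!)^2e^{-ct}.
\]
Splitting the integral at a large multiple of $j$ gives the $L^1$ bound. For a unit vector $\phi\in X$, the function $(S(t)f_j,\phi)_X$ is bounded by one. It differs from its Taylor polynomial of degree $j$ by at most $(Cjt)^{j+1}$. That polynomial is therefore bounded by two on $[0,1/(Cj)]$, and Markov's inequality bounds its derivative at zero by $Cj^3$. The same argument applies to $v_j$. This proves (a).

Part (b) follows from $\frac d{dt}\|e^{tA_r}\xi\|^2=-|\Cc e^{tA_r}\xi|^2$.

For (c), let $f=g$, or let $f=\Gamma v$ with $\|v\|_2=1$. The coefficients $x_j(t)=(S(t)f,f_j)_X$ are bounded both by $Cj^{3/2}\sigma_j$ and by $Ce^{-ct}$, and hence by $Ce^{-c(j+t)}$. The function $\xi=P_rS(t)f$ satisfies
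\[
\dot\xi=A_r\xi+\sum_{j>r}x_jP_rf_j',\qquad(f,f')=\Cc\xi+\sum_{j>r}x_j\Cc f_j .
\]
By (a), both sums are $O(e^{-c(r+t)})$. Variation of constants and (b) give (c).
\end{proof}

\subsection{Comparing Consecutive Truncations}

The next lemma is the main step. It shows that a balanced coordinate of $h$ cannot be hidden at high frequencies from all of the nearby truncations.

\begin{lemma}\label{lem:rigid}
There is a number $p>0$, depending only on the parameters, such that the following holds for all large integers $R$. Suppose $0<\eta\le1$, the set $\Omega\subset[-10,10]$ has measure at least one, and
\[
|(\mathbf H_n-\mathbf H)(\eta+i\omega)|\le R\eta\qquad\text{for }\omega\in\Omega,\quad R/2\le n\le2R .
\]
Then $|(h,f_R)_X|\le R^p(\eta+e^{-cR})$.
\end{lemma}

\begin{proof}
We use $\lesssim$ for an inequality that holds up to a factor $R^{C}$. Call $r$ a \emph{gap index} if $\sigma_{r+1}\le2^{-1/k}\sigma_r$. By Theorem \ref{thm:hsv}, any $k$ consecutive positive integers contain a gap index, and $\sigma_i/\sigma_j\le2^{1-(i-j)/k}$ for $i\ge j$.

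\textbf{Step 1:} We first remove resonances. Delete from $\Omega$ all points within $R^{-3}$ of the imaginary part of an eigenvalue of some $A_n$, $n\le2R$. The remaining set $\Omega'$ has measure at least $1/2$.

Suppose an $n\times n$ matrix $M$ satisfies $M+M^*\ge0$ and its eigenvalues have modulus at least $d>0$. Then $\|M^{-1}\|\le2n/d$; cf.\ \cite{DS}. Indeed, in a Schur basis $M^{-1}$ is triangular with positive semidefinite Hermitian part, so all its entries have modulus at most $2/d$. By \eqref{eq:lyap}, this applies to $s-A_n$ and to $s-\tilde A_n$ for $\re s\ge0$, where $\tilde A_n=\Sigma^{-1}A_n\Sigma$ and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. Both resolvents are therefore $\lesssim1$ when $\im s\in\Omega'$.

For $\omega\in\Omega'$, define
\[
x_n=(i\omega-A_n)^{-1}P_nh,\qquad d_n=x_n-x_{n-1},\qquad n_0=\lceil R/2\rceil .
\]
The resolvent identity gives $|\Cc x_n-\mathbf H_n(\eta+i\omega)|\lesssim\eta$. Hence
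\begin{equation}\label{eq:Cd}
|\Cc d_n|\lesssim\eta\qquad(n_0<n\le2R).
\end{equation}

\textbf{Step 2:} We claim that, for these $n$ and every gap index $r$,
\begin{equation}\label{eq:local}
\|P_rd_n\|\lesssim\eta\ \text{ if }r<n,\qquad\|(I-P_r)d_n'\|\lesssim\eta\ \text{ if }r\ge n .
\end{equation}
The argument is a quantitative relative of the stability proof in \cite{PS}. Work in $X_n$, with $M=i\omega-A_n$ and $b=(b_1,\dots,b_n)^T$. Equation \eqref{eq:lyap} becomes
\[
M+M^*=\Cc^*\Cc,\qquad M\Sigma^2+\Sigma^2M^*=bb^T .
\]
Since $P_{n-1}Md_n=0$, we have $Md_n=\rho f_n$ for a scalar $\rho$. Set $\tilde d=-\rho(M^*)^{-1}f_n$. The first equation gives $d_n-\tilde d=(M^*)^{-1}\Cc^*\Cc d_n$, so $\|d_n-\tilde d\|\lesssim\eta$. Evaluating the quadratic forms of the two equations gives
\[
|\Cc d_n|^2=|\Cc\tilde d|^2=\sigma_n^{-2}|b^T\tilde d|^2=2|\rho|^2\re(M^{-1})_{nn}.
\]
Also, $(\Sigma^2-\sigma_n^2)M^*\tilde d=0$, and therefore
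\[
M(\Sigma^2-\sigma_n^2)\tilde d=b\,b^T\tilde d-\sigma_n^2\,\Cc^*\Cc\tilde d .
\]
Thus $\zeta=(\Sigma/\sigma_n-\sigma_n\Sigma^{-1})\tilde d$ satisfies
\[
(i\omega-\tilde A_n)\zeta=(\Sigma^{-1}b)\,\frac{b^T\tilde d}{\sigma_n}-\sigma_n\Sigma^{-1}\Cc^*\Cc\tilde d .
\]
Here $\|\sigma_n\Sigma^{-1}\|\le1$, and $v_j(0)^2=|\Cc f_j|^2=-2A_{jj}\le Cj^3$. By \eqref{eq:Cd}, $\|\zeta\|\lesssim\eta$. If $j\le r<n$, the gap gives $|\tilde d_j|\le C|\zeta_j|$. This proves the first part of \eqref{eq:local}.

Now let $i>r\ge n$. Eliminating $A_{ji}$ from \eqref{eq:lyap} and summing against $\tilde d_j$ gives
\[
(\sigma_n^2-\sigma_i^2)\sum_{j\le n}A_{ij}\tilde d_j=-b_i\,b^T\tilde d+\sigma_i^2\,\Cc f_i\cdot\Cc\tilde d-\sigma_i\sigma_n\sum_{j\le n}\tilde A_{ij}\zeta_j .
\]
Since $\sum_j\tilde A_{ij}^2\le\|v_i'\|_2^2$ and $\sigma_n^2-\sigma_i^2\ge c\sigma_n^2$, we obtain
\[
|(\tilde d',f_i)_X|\le Ci^3\frac{\sigma_i}{\sigma_n}\big(|\Cc d_n|+\|\zeta\|\big).
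\]
Sum over $i>r$, and use $\|(d_n-\tilde d)'\|\lesssim\eta$. This proves the second part.

\textbf{Step 3:} Choose consecutive gap indices $r_1<R\le r_2$, so that $r_2-r_1\le k$. Put $\varepsilon=\eta+e^{-cR}$, $V=X_{r_2}\ominus X_{r_1}$, and $f=(P_{r_2}-P_{r_1})h$.

Let $r\in\{r_1,r_2\}$. The bound $|A_{ij}|\le Ci^3\sigma_i/\sigma_j$ gives $\|(I-P_r)x_{n_0}'\|\lesssim e^{-cR}$. Adding the increments $d_n$ and using \eqref{eq:local} gives
\[
\|i\omega x_r-x_r'-P_rh\|=\|(I-P_r)x_r'\|\lesssim\varepsilon .
\]
Also, \eqref{eq:Cd} and \eqref{eq:local} give $|\Cc(x_{r_2}-x_{r_1})|+\|P_{r_1}(x_{r_2}-x_{r_1})\|\lesssim\varepsilon$. Therefore $\xi_\omega=(I-P_{r_1})x_{r_2}\in V$ satisfies
\begin{equation}\label{eq:approx}
i\omega\xi_\omega-\xi_\omega'=f-e_\omega,\qquad\|e_\omega\|+|\xi_\omega(0)|\lesssim\varepsilon\qquad(\omega\in\Omega').
\end{equation}

\textbf{Step 4:} Finally, we use $\dim V\le k$. Choose $\omega_0,\dots,\omega_k\in\Omega'$ at mutual distance at least $1/(8k)$. There is a relation $\sum c_j\xi_{\omega_j}=0$ with $\max|c_j|=1$. Transforming \eqref{eq:approx} gives
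\[
i(\omega_j-\omega)\hat\xi_{\omega_j}(i\omega)=\hat f(i\omega)-\hat e_{\omega_j}(i\omega)-\xi_{\omega_j}(0)\qquad(\omega\in\mathbb R).
\]
Set $Q_j(\omega)=\prod_{n\ne j}(\omega_n-\omega)$ and $Q=\sum c_jQ_j$. Multiplying by $c_jQ_j$ and summing gives
\[
Q\hat f=\sum_jc_jQ_j\,\big(\hat e_{\omega_j}+\xi_{\omega_j}(0)\big).
\]
The polynomial $Q$ has degree at most $k$, and $|Q(\omega_j)|\ge(8k)^{-k}$ for some $j$. Let $T=R^8$. Suppose $|\omega|\le T$ and $\omega$ is at distance at least $1/T$ from every zero $\lambda$ of $Q$. Then $|\omega-\lambda|\ge|\omega_j-\lambda|/(3T^2)$, so $|Q(\omega)|\ge cT^{-2k}$. The $L^2$ norm of $\hat f$ over these frequencies is therefore $\lesssim\varepsilon$.

The other points of $[-T,T]$ have measure at most $2k/T$, and $|\hat f|\le\|f\|_1\le C\sqrt R\,\|f\|$. On $|\omega|>T$, the formula $\hat f=(f(0)+\widehat{f'})/(i\omega)$ bounds the $L^2$ norm by $CT^{-1/2}\|f\|$. Altogether,
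\[
\|f\|_2\le R^C\varepsilon+CR^{-7/2}\|f\| .
\]
The Hardy-Littlewood inequality $\|f'\|_2^2\le2\|f\|_2\|f''\|_2$ and Lemma \ref{lem:modes}(a) give $\|f\|\le CR^3\|f\|_2$. For large $R$ the last term above can be absorbed. Hence $|(h,f_R)_X|\le\|f\|\lesssim\varepsilon$.
\end{proof}

\section{The Nonlinear Problem}\label{sec:nonlinear}

\subsection{The Lower Bound}

We take the error on a time interval to be infinite if the ROM blows up there.

\begin{theorem}\label{thm:main}
Let $\gamma>0$. There is a number $N$, depending only on the parameters in \eqref{eq:pde}, such that for every nonzero input $u\in L^\infty(0,\infty)$ the outputs of \eqref{eq:pde} and \eqref{eq:rom} satisfy
\[
\limsup_{r\to\infty}\ r^N\sup_{0\le t\le r^N}|y(t)-y_r(t)|=\infty .
\]
On the same intervals, the error of the linear ROM is at most $Ce^{-cr}\|u\|_\infty$. Moreover, for each such $u$ there are no positive constants $C_u,q,\theta$ such that
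\[
\|y-y_r\|_\infty\le C_u\,r^q\Big(\sum_{j>r}\sigma_j\Big)^{\theta}\quad\text{for all large }r .
\]
\end{theorem}

\begin{proof}
Let $N=8(p+5)$, with $p$ from Lemma \ref{lem:rigid}. The linear statement follows from Lemma \ref{lem:modes}(c). The last statement follows from the first and Theorem \ref{thm:hsv}.

To prove the first statement, suppose that the error on $[0,r^N]$ is $O(r^{-N})$. In this proof, constants may depend on $u$. By \eqref{eq:fom}, $y_1$ is not identically zero, since $G\hat u\not\equiv0$. Thus $\Phi=\widehat{y_1^3}\not\equiv0$.

\textbf{Step 1:} Subtracting \eqref{eq:romconv} from \eqref{eq:fom} gives
\[
k_3(\mathbf h_r-\mathbf h)*y_1^3=(y-y_r)+(\mathbf g_r-\mathbf g)*u-k_3\,\mathbf h_r*(y_{r,1}^3-y_1^3).
\]
Use \eqref{eq:growth}, Lemma \ref{lem:modes}, and the Cauchy-Schwarz inequality to obtain, for large $r$,
\begin{equation}\label{eq:conv}
|((\mathbf h_r-\mathbf h)*y_1^3)(t)|\le C(1+t)^2r^{-N}\qquad(0\le t\le r^N).
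\end{equation}
The left side is at most $Ct^2$ for all $t$, since $\|\mathbf h_r\|_2\le\|h\|$.

By \eqref{eq:conv}, any weak $L^2$ limit point $\mathbf h_\infty$ of $\mathbf h_r$ satisfies $(\mathbf h_\infty-\mathbf h)*y_1^3=0$. Taking Laplace transforms gives $\mathbf h_\infty=\mathbf h$. Therefore
\[
\|h\|=\|\mathbf h\|_2\le\liminf\|\mathbf h_r\|_2\le\lim\|P_rh\| ,
\]
and so $P_rh\to h$ in $X$.

\textbf{Step 2:} Let $R$ be large and $\eta=R^{-N/8}$. For $R/2\le n\le2R$ and all real $\omega$, the two convolution bounds give
\begin{equation}\label{eq:laplace}
|((\mathbf H_n-\mathbf H)\Phi)(\eta+i\omega)|\le C\eta^{-3}\big(n^{-N}+e^{-\eta n^N/2}\big)\le C\eta^5 .
\end{equation}
By \eqref{eq:growth}, $|\Phi|\le\eta^{-3}$ on $\re s\ge\eta$. Fix $s_0\in[1,2]$ with $\Phi(s_0)\ne0$. Let $\vartheta$ be the harmonic measure at $s_0$ of the part of the line $\re s=\eta$ on which $|\Phi|\ge\eta^4$. Subharmonicity gives
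\[
\log|\Phi(s_0)|\le\big(3\vartheta-4(1-\vartheta)\big)\log(1/\eta),
\]
so $\vartheta\ge1/2$ for large $R$. This harmonic measure has density less than $1/3$, and its mass on $|\omega|>10$ is less than $1/7$. Hence
\[
\Omega=\{\omega\in[-10,10]:|\Phi(\eta+i\omega)|\ge\eta^4\}
\]
has Lebesgue measure at least one. By \eqref{eq:laplace}, the hypothesis of Lemma \ref{lem:rigid} holds for all large $R$.

\textbf{Step 3:} The lemma gives $|(h,f_R)_X|\le CR^{-5}$. Since $\|f_R'\|\le CR^3$, the series $h=\sum_R(h,f_R)_Xf_R$ converges in $W^{2,2}(0,\infty)$. This contradicts Lemma \ref{lem:gh}.
\end{proof}

\subsection{An Algebraic Upper Bound}

Let $\|u\|_\circ=\|u\|_1+\|u\|_2$ and $\|y\|_*=\|y\|_2+\|y\|_\infty$.

\begin{theorem}\label{thm:upper}
Let $\gamma>0$ and $\alpha\gamma\ne\beta^2$. There is an $\epsilon_0>0$ such that, if $\|u\|_\circ\le\epsilon_0$, then every ROM has a global solution and
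\[
\|y-y_r\|_*\le C\big(e^{-cr}\|u\|_\circ+r^{-1/6}\|u\|_\circ^3\big).
\]
\end{theorem}

\begin{proof}
\textbf{Step 1:} We first prove $\|(I-P_n)h\|\le Cn^{-1/6}$. Let $f\perp X_n$ be a real unit vector in $X$. There is a function $\tilde f$ with $\|\tilde f\|_2\le1$ and $(\xi,f)_X=\int(\xi-\xi')\tilde f$ for all $\xi\in X$. Set $\psi(s)=\int_0^\infty\tilde f(t)e^{st}dt$, and write $\psi=\iota\tilde\psi$. Then
\[
\|\B_{(1-s)G}(\cdot,\psi)\|=\|\Gamma^*f\|_2\le\sigma_{n+1}.
\]
Write $(1-s)G=YF/L$, with $Y$ rational and $L$ as in the proof of Theorem \ref{thm:hsv}. Choose a finite Blaschke product $B$ with $BY\in H^\infty$, and let $\chi=BY\Theta F\in H^\infty$. By Lemma \ref{lem:pade}(b), $\chi\tilde\psi=\sum c_ip_i$ with $\sum|c_i|^2\le C$. Testing against $B\Theta\,\iota p_i$ and using \eqref{eq:iota} gives $|c_i\delta_i|\le C\sigma_{n+1}$.

Lemma \ref{lem:pade}(a) gives $|\delta_i|\ge e^{-C(i+1)^3}$. Let $m=\lfloor c'n^{1/3}\rfloor$ with $c'$ small. Then $\sum_{i<m}|c_i|\le Ce^{-cn}$. Fix a circle about $z=0$, with radius in $[1/2,2/3]$, on which $\chi$ has no zeros. Lemma \ref{lem:pade}(d) gives $|\tilde\psi|\le C(2/3)^m$ there. The $i$th Taylor coefficient of $\tilde\psi$ is thus at most $C(2/3)^m2^i$ in modulus, which is exponentially small for $i<m/2$. Splitting the Taylor series at $m/2$ gives
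\[
|\psi(s)|\le C\big(e^{-cm}+|z|^{m/2}\big)|\re s|^{-1/2}.
\]
Laplace inversion gives $(h,f)_X=\frac1{2\pi i}\int(1-s)H\psi\,ds$, where the contour is the boundary of the region in Lemma \ref{lem:gh}. On this contour $|z|\le e^{-c/|s|}$. Therefore
\[
|(h,f)_X|\le Ce^{-cm}+C\int_0^\infty t^{-3/2}e^{-cm/t}dt\le Cm^{-1/2}\le Cn^{-1/6}.
\]

\textbf{Step 2:} We have $P_nh=\Gamma v$ with $\|v\|_2\le\|h\|/\sigma_n\le Ce^{Cn}$. Lemma \ref{lem:modes} gives
\[
\|\mathbf h_r-\mathbf h\|_2\le2\|(I-P_n)h\|+Ce^{Cn-cr}.
\]
Taking $n$ to be a small multiple of $r$ gives $\|\mathbf h_r-\mathbf h\|_2\le Cr^{-1/6}$.

\textbf{Step 3:} Young's and H\"older's inequalities give
\[
\|\phi*u\|_*\le\|\phi\|_2\|u\|_\circ,\qquad\|\phi_1\phi_2\phi_3\|_\circ\le\|\phi_1\|_*\|\phi_2\|_*\|\phi_3\|_* .
\]
The kernels in \eqref{eq:fom} and \eqref{eq:romconv} are bounded in $L^2$ uniformly in $r$. For small $\epsilon_0$, both equations are therefore fixed point problems for contractions with constant $1/2$ on a ball $\|y\|_*\le C\|u\|_\circ$. By local uniqueness, the fixed points are the two outputs. Subtracting the equations gives
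\[
\|y-y_r\|_*\le C\big(\|\mathbf g_r-\mathbf g\|_2\|u\|_\circ+\|\mathbf h_r-\mathbf h\|_2\|u\|_\circ^3\big),
\]
which proves the result.
\end{proof}

\section{Conclusion}

For the cable-mass PDE with Kelvin-Voigt damping, linear balanced truncation converges exponentially. We proved that, for every nonzero bounded input, the uniform output error of the nonlinear ROM built from the same modes exceeds a fixed negative power of $r$ infinitely often. For inputs small in $L^1\cap L^2$ and $\alpha\gamma\ne\beta^2$, we also proved algebraic convergence.

The loss comes from leaving the spring force out of the controllability Gramian. If this force is balanced as a second input, as in \cite{Besselink}, the classical error bound applies to $\mathbf H$ as well. In the analytic, exponentially stable cases of \cite{BSSW}, that bound is $O(e^{-c\sqrt r})$ by \cite{Opmeer}.

Our lower bound is asymptotic and concerns the PDE. It does not conflict with the accuracy observed in \cite{BSSW} for low orders on a fixed mesh. We have not determined the best exponent, or whether a lower bound holds for every large $r$ or on a fixed time interval. The hyperbolic case $\gamma=0$ is not covered.

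\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:factor}]
Put $\mu l=i\pi\nu$, so that $\nu^2=-(s^2+\alpha s)/(\kappa(s+a))$. This function has a simple pole at $s=\infty$ and, if $\alpha\ne a$, at $s=-a$. Near either point, $s$ is an even function of $\nu$ that is meromorphic at $\nu=\infty$ and real for real $\nu$. We have
\[
D=D_1\cos\pi\nu+D_2\sin\pi\nu,\quad D_1=K_0+K_l,\quad D_2=\frac l{\pi\nu}\Big(\frac{K_0K_l}{\gamma(s+a)}+s^2+\alpha s\Big).
\]
The ratio $D_1/D_2$ is odd, so it tends to zero or to infinity. Hence it has an arctangent that is analytic at $\nu=\infty$ and real for real $\nu$. In the variable $x=\nu+\pi^{-1}\arctan(D_1/D_2)$, we obtain
\[
D=D_3(x)\sin\pi x ,
\]
where $D_3\not\equiv0$ is meromorphic at infinity. The zeros of $D$ near either point are therefore real and simple, and they correspond to the large positive integers $x$.

Near $s=\infty$, we have $|D_1|\asymp|\nu|^4$ and $|D_2|\asymp|\nu|^5$. Thus $x=\nu+O(1/\nu)$, $s=\Lambda(x)=-\kappa x^2+O(1)$, and $|D_3|\asymp|x|^5$. The large zeros are $\lambda_j=\Lambda(j)$, $j\ge j_0$.

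If $\alpha=a$, then $\mu^2=s/\gamma$ and $D$ is meromorphic at $-a$; we take $L_0=1$. Otherwise, $s+a\sim a(\alpha-a)/(\kappa\nu^2)$ near $-a$. The zeros there lie on one side of $-a$. We choose the sign of $z$ so that their images $z_j$ are positive, and then $z_j\asymp j^{-2}$. In a punctured disk about $z=0$, we can write $D/L_0=z^ne^{\varphi(z)}$, with $n$ an integer and $\varphi$ analytic. We have $\log|D|\le C|z|^{-1/2}$. Since $L_0$ is an entire function of $1/z$ of order $1/2$, Hadamard's minimum modulus theorem gives $\log|L_0|\ge-|z|^{-2/3}$ on a sequence of circles shrinking to zero. On these circles $\re\varphi\le C|z|^{-2/3}$. By the Borel-Carath\'eodory inequality, the principal part of $\varphi$ vanishes. Thus $D/L_0$ is meromorphic at $-a$.

It follows that $(1-s)GL_0$ is meromorphic in $\mathbb C_-$, with only finitely many poles other than the $\lambda_j$. Choose a quotient $Y_0$ of finite Blaschke products so that division by $Y_0$ removes these poles and any zero at $-a$. Set $F=(1-s)GL_0/Y_0$. The factor $L_0/Y_0$ is analytic and nonzero at $s=\infty$. Hence the residue of $F$ at $\lambda_j$ is $(-1)^j\varrho(j)$, where
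\[
\varrho=\frac{(1-\Lambda)\Lambda'}{\pi D_3}\,\frac{L_0}{Y_0},\qquad|\varrho(x)|\asymp|x|^{-2}.
\]
The function $F$ is bounded on $i\mathbb R$. On the images under $\Lambda$ of the circles $|x|=j+1/2$, which have length $O(j^2)$, we have $F=O(j^{-3})$. The maximum principle gives $\Theta F\in H^\infty$. The residue theorem gives \eqref{eq:sum} for rational $\phi,\psi\in H^2$, and the general case follows by density.
\end{proof}

\end{document}
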